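# The Price of an Inner Product: Minimax Limits of Hilbert Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hilbert coresets compress a dataset for Bayesian inference by approximating its log-likelihood in a norm induced by an inner product. Which inner product to use has remained open. We determine what the best possible choice can achieve. For every inner product and every bounded symmetric convex class of log-likelihoods, we characterize the worst-case error of deterministic constructions that access individual observations through their Gram matrix. These include Frank–Wolfe, its variants, and exact sparse minimization. We then optimize over the inner product. For $N$ log-likelihoods of Hölder smoothness $s$ in $D$ dimensions, the best deterministic construction needs on the order of $\min\{N,(N/\log N)^{D/s}\}$ points to approximate the posterior in total variation. The optimal coreset size is $\min\{N,N^{2D/(D+2s)}\}$, and a randomized construction attains it. The gap persists for Gaussian posteriors concentrated at the usual $N^{-1/2}$ scale. With Lipschitz log-likelihoods and $D\ge3$, every deterministic construction needs more than $N/2$ points in the worst case, while $O(N^{D/(D+2)}\log N)$ randomly chosen and reweighted points suffice. Finally, for every definite inner product we give a dataset on which every small, accurate coreset has larger Hilbert error than a single data point.

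## 1. Introduction

The cost of Bayesian inference grows with the number of observations, because standard algorithms evaluate the full likelihood many times. A *Bayesian coreset* (Huggins et al., 2016) is a small weighted subset of the data that stands in for the whole. The earliest constructions sampled points at random and measured log-likelihood error in a supremum norm, which is hard to compute automatically.

Campbell and Broderick (2019) proposed using a Hilbert norm instead. Coreset construction then becomes sparse minimization of a quadratic form in the Gram matrix of the log-likelihoods, and deterministic optimization can take the place of sampling. Their Frank–Wolfe method was followed by greedy iterative geodesic ascent (GIGA; Campbell and Broderick, 2018) and iterative hard thresholding (Zhang et al., 2021). They suggested two norms, each defined through a weighting distribution that would ideally be the posterior. They left open the use of other norms, the choice of weighting, and the relation between Hilbert error and standard posterior discrepancies.

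Subsequent theory answers these questions only in part. The Fisher norm controls Wasserstein error under strong log-concavity (Huggins et al., 2018). A centered $L^2$ norm controls several discrepancies, with constants exponential in a bound on the log-density (Wynne, 2023). Known lower bounds concern the Hilbert error itself (Jaggi, 2013; Campbell and Broderick, 2018), multiplicative likelihood approximation (Munteanu et al., 2018), or coresets smaller than the parameter dimension (Manousakas et al., 2020; Campbell, 2024). The closest result is that importance-weighted sampling needs a constant fraction of the data in regular models (Campbell, 2024). None of these results excludes the possibility that a better norm, paired with a better optimizer, yields coresets of optimal size.

In this work we exclude that possibility. Our lower bounds hold for all inner products, including those chosen with knowledge of the exact posterior, and they allow unlimited computation. For $s$-smooth log-likelihoods and coresets of size $M$, deterministic constructions are limited to log-likelihood error of order $M^{-s/D}$ in the supremum norm. Randomization achieves $M^{-1/2-s/D}$ at each parameter value. We translate these rates into matching upper and lower bounds on the coreset size needed to approximate the posterior. We also identify a minimax optimal weighting for deterministic constructions, the equal mixture of prior and posterior. Weighting by the posterior alone can force linear size at every level of smoothness.

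The two error rates are those of deterministic and randomized integration (Bakhvalov, 1959); see Holzmüller and Bach (2023) for related results on sampling. Those lower bounds hide a bump between finitely many evaluation points. That argument is unavailable here, since an inner product may see every function in full. We instead hide a bump by an isometry, in the spirit of the resisting oracles of Nemirovski and Yudin (1983). The underlying obstruction, that a cube is far from every ellipsoid, is classical, and related obstructions limit embeddings into kernel Hilbert spaces (Schölpple and Steinwart, 2023). Our randomized construction adapts balanced sampling (Deville and Tillé, 2004) and the walk of Lovett and Meka (2015). Proofs appear in Appendix A.

## 2. Background

A dataset is a sequence of log-likelihood functions $\mathcal L_1,\dots,\mathcal L_N$ on a parameter space $\Theta$ with prior $\pi_0$. Write
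$$\mathcal L=\sum_n\mathcal L_n,\qquad \mathcal L(w)=\sum_n w_n\mathcal L_n,\qquad \pi\propto e^{\mathcal L}\pi_0,\qquad \pi_w\propto e^{\mathcal L(w)}\pi_0 .$$
Let $\mathcal W_M$ be the set of $w\ge0$ with at most $M$ nonzero entries. Inner products may be semidefinite unless stated otherwise. Given the Gram matrix $K_{nm}=\langle\mathcal L_n,\mathcal L_m\rangle$, the Hilbert coreset problem is
$$\min_{w\in\mathcal W_M}\ \|\mathcal L(w)-\mathcal L\|^2=\min_{w\in\mathcal W_M}\ (w-1)^TK(w-1).\tag{2.1}$$
The norms of Campbell and Broderick (2019) are $\|f\|_{\hat\pi,2}^2=\mathbb E_{\hat\pi}f^2$ and $\|f\|^2_{\hat\pi,F}=\mathbb E_{\hat\pi}|\nabla f|^2$, for a weighting distribution $\hat\pi$.

**Definition 2.1.** A *Hilbert construction* of size $M$ first chooses an inner product as an arbitrary function of $\mathcal L$. It then outputs $w\in\mathcal W_M$ as an arbitrary function of $(\mathcal L,K)$. It is *randomized* if the second step also uses independent randomness, and *deterministic* otherwise.

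The deterministic constructions include Frank–Wolfe and its away-step, pairwise and fully corrective variants, GIGA, iterative hard thresholding, and exact solution of (2.1). The weighting may be the prior, a Laplace approximation, or $\pi$ itself. Random projections are covered conditionally on the sampled features, so in that case the hard dataset may depend on those features. Some restriction on the first step is necessary, since an inner product tailored to the individual $\mathcal L_n$ can encode any desired answer.

## 3. Hilbert coresets as optimal recovery

A bound on Hilbert error restricts the other kinds of error a coreset can have. One might hope that a well-designed construction does better than this restriction requires. We first show that, in the worst case, a deterministic one essentially cannot.

Fix $\mathcal L$, an inner product, and a second seminorm $|\cdot|_*$ that measures the error of interest. Let $\mathcal F$ be a symmetric convex set that is bounded in both seminorms. An *$(\mathcal L,\mathcal F)$-dataset* has the form
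$$\mathcal L_n=\mathcal L/N+f_n,\qquad f_n\in\mathcal F,\qquad \textstyle\sum_nf_n=0 .$$
Let $e_M$ be the infimum, over deterministic constructions of size $M$ using this inner product, of the worst-case value of $|\mathcal L(w)-\mathcal L|_*$ on such datasets. It is governed by two quantities:
$$d_k(\mathcal F)=\inf_{\dim V\le k}\ \sup_{f\in\mathcal F}\ \inf_{g\in V}\|f-g\|,\qquad \omega(x)=\sup\{|v|_*: v\in\mathcal F,\ \langle v,\mathcal L\rangle=0,\ \|v\|\le x\}.$$
The Kolmogorov width $d_k$ measures how far $\mathcal F$ is from being $k$-dimensional. The modulus $\omega$, familiar from optimal recovery (Micchelli and Rivlin, 1977), measures how large an error the Hilbert norm can overlook.

**Theorem 3.1.** *For $16\le M\le N/2$,*
$$10^{-4}\min\Big\{|\mathcal L|_*,\ N\omega\Big(\frac{d_{16M+2}(\mathcal F)}{\sqrt M}\Big)\Big\}\ \le\ e_M\ \le\ 5\min\Big\{|\mathcal L|_*,\ N\omega\Big(\frac{d_{\lfloor M/8\rfloor}(\mathcal F)}{\sqrt M}\Big)\Big\}.$$

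The two sides differ only by constant factors in the error and in the index of the width. For the lower bound, we let the construction commit to a coreset. We then add the same function to every selected log-likelihood, and compensate so that both $\mathcal L$ and $K$ stay exactly the same. Any $v\in\mathcal F$ orthogonal to $\mathcal L$ with norm of order $d_{16M+2}/\sqrt M$ can be inserted in this way.

## 4. Coreset construction via a random walk

The adversary above must know which points will be selected. Algorithm 1 removes that knowledge while still satisfying a given set of linear constraints exactly. With $A=K$ for a low-rank inner product, it is a randomized Hilbert construction with zero Hilbert error. It is stated in continuous time, as our concern is coreset size and not running time.

> **Algorithm 1: Coresets via a constrained random walk**
>
> **Require:** $M$, and a matrix $A$ with $N$ columns and rank at most $M/4-1$.
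> 1. Set $p\leftarrow(1/N,\dots,1/N)$.
> 2. While $p$ has more than $M$ nonzero entries, move $p$ by standard Brownian motion in the subspace $\{u: Au=0,\ 1^Tu=0,\ \operatorname{supp}u\subseteq\operatorname{supp}p\}$ until another entry reaches $0$.
> 3. Return $W=Np$.

**Theorem 4.1.** *Algorithm 1 terminates almost surely with $W\in\mathcal W_M$, $1^TW=N$ and $A(W-1)=0$. There is a random variable $T\ge0$ with $\mathbb ET\le24/M$ such that, for all real $x_n$ with $|x_n|\le b/N$, the error $X=\sum_n(W_n-1)x_n$ satisfies*
$$\mathbb EX=0,\qquad \mathbb E\,e^{X-b^2T/2}\le1,\qquad \mathbb E|X|^2\le 24b^2/M.$$
*The last bound also holds for vectors $x_n$ in an inner product space.*

Thus on the order of $M$ exact constraints can be imposed while keeping the Monte Carlo rate in every other direction. This combination of balance and robustness is known from experimental design (Harshaw et al., 2024) and sub-Gaussian thinning (Carrell et al., 2025). The form above lets us bound posterior error without losing logarithmic factors.

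## 5. Norms and posterior error

We now optimize over the inner product. Let $\Theta=[0,1]^D$ with the uniform prior, and fix $s>0$. With $k=\lceil s\rceil-1$, let $\|f\|_{C^s}$ be the largest of the supremum norms of the derivatives of $f$ of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. In particular, $s=1$ gives Lipschitz functions. We study two classes of datasets.

- $\mathcal D(\sigma)$ contains those with $\|\mathcal L_n\|_{C^s}\le\sigma/N$ for all $n$. The usual scaling is $\sigma=N$, and smaller $\sigma$ describes weakly informative observations.
- $\mathcal G$ contains those in $\mathcal D(N)$ whose posterior concentrates at the usual rate, meaning $\pi(\theta)\le aN^{D/2}e^{-N|\theta-\theta_0|^2/a}$ for some $\theta_0\in\Theta$. Here $a$ is any fixed constant that is large enough in terms of $D$ and $s$.

Every bounded function is, after subtracting a constant, the log-likelihood of a Bernoulli observation. Subtracting a common constant does not affect our lower bound arguments, so the hard datasets arise from proper statistical models. They are all infinitely differentiable, and their posteriors are Gaussians restricted to $\Theta$.

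Fix a tolerance $\epsilon\in(0,1)$. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $D,s,a,\epsilon$, but not on $N,M,\sigma$ or the inner product.

### 5.1. Minimax coreset size

For a class of datasets, let $M_{\rm det}$ be the least $M\ge1$ at which some deterministic Hilbert construction guarantees $\mathrm{TV}(\pi_w,\pi)\le\epsilon$. Define $M_{\rm rand}$ likewise for randomized constructions and expected total variation. Let $M_{\rm opt}$ be the least $M\geq1$ at which every dataset in the class has some coreset of that accuracy. Then $M_{\rm opt}\le M_{\rm rand}\le M_{\rm det}\le N$.

**Theorem 5.1.** *On $\mathcal D(\sigma)$, for all sufficiently large $\sigma$ and all $N$,*
$$M_{\rm det}\asymp\min\big\{N,\ (\sigma/\log\sigma)^{D/s}\big\}.$$
*This size is attained by solving (2.1) subject to $1^Tw=N$ in the norm $\|\cdot\|_{\hat\pi,2}$ with $\hat\pi=(\pi+\pi_0)/2$. Moreover, there is $\epsilon_0(D,s)>0$ such that for $\epsilon\le\epsilon_0$,*
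$$M_{\rm opt}\asymp M_{\rm rand}\asymp\min\big\{N,\ \sigma^{2D/(D+2s)}\big\}.$$

For $\sigma=N$ and $D/2<s<D$, polynomial compression is always possible, yet no deterministic Hilbert construction guarantees size $o(N)$. The lower bound holds even for $\epsilon=0.99$.

When $s<D/2$, deterministic constructions can be polynomially worse than uniform subsampling. Hoeffding's lemma and Jensen's inequality give $\mathbb E\,\mathrm{KL}(\pi\|\pi_W)\le\sigma^2/(2M)$ for a uniform subsample, so it needs only $O(\sigma^2)$ points.

The next result shows that the gap remains when the posterior concentrates.

**Theorem 5.2.** *Let $s\le2$ and $\Lambda=N^{1-s/2}$. On $\mathcal G$, for all sufficiently large $N$,*
$$\min\{N,(\Lambda/\log N)^{D/s}\}\ \lesssim\ M_{\rm det}\ \lesssim\ \Lambda^{D/s}\log N,$$
*and for $\epsilon\le\epsilon_0$,*
$$\min\{N,\Lambda^{2D/(D+2s)}\}\ \lesssim\ M_{\rm opt}\le M_{\rm rand}\ \lesssim\ \Lambda^{2D/(D+2s)}\log N.$$

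For $s=1$ and $D\ge3$, the proof gives $M_{\rm det}>N/2$ for large $N$, whereas $M_{\rm rand}\lesssim N^{D/(D+2)}\log N$.

### 5.2. Minimizing the Hilbert error

These bounds leave open the possibility of keeping the objective (2.1) and using a randomized solver. For definite norms this does not help, because the objective itself can prefer bad coresets. In the next result, set $\Lambda=\sigma$ for the class $\mathcal D(\sigma)$, and set $\sigma=N$, $\Lambda=N^{1-s/2}$ for the class $\mathcal G$.

**Theorem 5.3.** *Fix $\beta\ge1$. Suppose each $\mathcal L$ is assigned an inner product that is definite on smooth functions with compact support in the interior of $\Theta$. There is $c_\beta>0$ such that, for sufficiently large $\sigma$ and $1\le M\le c_\beta\min\{N,(\Lambda/\log\sigma)^{D/s}\}$, the class contains a dataset on which every $w\in\mathcal W_M$ satisfies*
$$\|\mathcal L(w)-\mathcal L\|\le\beta\min_{w'\in\mathcal W_1}\|\mathcal L(w')-\mathcal L\|\quad\Longrightarrow\quad \mathrm{TV}(\pi_w,\pi)>\epsilon .$$

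The hypothesis holds for $\|\cdot\|_{\hat\pi,2}$ and $\|\cdot\|_{\hat\pi,F}$ whenever $\hat\pi$ has full support. The conclusion applies to every approximate solver of (2.1), regardless of its randomness or its access to the data. When $M$ is also at least $M_{\rm opt}$, accurate coresets exist, and all of them have larger Hilbert error than a single reweighted observation.

### 5.3. The weighting distribution

For $s\ge2$, Theorem 5.2 (applied with $s=2$) gives a deterministic construction of size $O(\log N)$ on $\mathcal G$. Its weighting spreads mass over all distances from the posterior mode. Weighting by the posterior behaves very differently.

**Theorem 5.4.** *Fix any $s>0$ and let $N$ be sufficiently large. For every deterministic construction of size $M\le N/2$ that uses $\|\cdot\|_{\pi,2}$ or $\|\cdot\|_{\pi,F}$, there is a dataset in $\mathcal G$ on which $\mathrm{TV}(\pi_w,\pi)>\epsilon$.*

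The failure is a spurious mode in a region that the posterior ignores. Since the hard posterior is Gaussian, the same conclusion holds for the Laplace approximation restricted to $\Theta$.

## 6. Conclusion

We determined the worst-case size of deterministic Hilbert coresets over all inner products, up to constants for Hölder log-likelihoods and up to logarithms when the posterior concentrates. No choice of norm or deterministic optimizer recovers the factor $M^{-1/2}$ that random selection provides. A suitable random choice among the coresets with zero error in a low-rank norm does recover it.

These are worst-case results. The hard log-likelihoods are not concave and the hard data are not i.i.d., so the bounds do not predict failure in a particular model such as logistic regression. They also do not cover methods that revise the norm using the current coreset posterior (Campbell and Beronov, 2019; Naik et al., 2022), or random projections drawn after the dataset is fixed. Whether either device attains the optimal size with a deterministic solver remains open.

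## Appendix A. Technical results and proofs

We first prove Theorem 4.1. Lemma A.2 then extracts well-conditioned vectors from a set of large width, and Lemma A.3 uses them to hide a function from a deterministic construction. Lemma A.4 shows that every inner product allows a bump to be hidden, and Lemma A.5 converts a bump into posterior error. Throughout, $c$ and $C$ are positive constants that may change from line to line, and $|B|$ is the volume of a set $B$.

**Proof of Theorem 4.1.** Write $dp_t=P_t\,dZ_t$, where $Z$ is Brownian motion in $\mathbb R^N$ and $P_t$ is the orthogonal projection onto the current subspace. The subspace changes at most $N$ times, and $p_t$ stays in the probability simplex. Let $n_t$ be the support size of $p_t$, let $\tau$ be the termination time, and set $T=\int_0^\tau n_t\,dt$.

Let $\alpha=4/M$. Define $\psi$ by $\psi(0)=\psi'(0)=0$, with $\psi''$ equal to $2$ on $[0,\alpha]$, decreasing linearly to $0$ on $[\alpha,2\alpha]$, and zero afterwards. Then $0\le\psi'\le3\alpha$, so $\Phi_t=\sum_n\psi(p_{tn})$ lies in $[0,3\alpha]$. At most $M/4$ entries of $p_t$ exceed $\alpha$, and $\operatorname{tr}P_t\ge n_t-M/4$. For $t<\tau$, the Itô drift of $\Phi_t$ is therefore
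$$\tfrac12\sum_n\psi''(p_{tn})(P_t)_{nn}\ \ge\ \operatorname{tr}P_t-M/4\ \ge\ n_t/2 .$$
Hence $\mathbb ET\le6\alpha=24/M$, and in particular $\tau<\infty$ almost surely.

The process $X_t=\sum_n(Np_{tn}-1)x_n$, stopped at $\tau$, is a bounded martingale starting at $0$. Its quadratic variation is $N^2\int_0^\tau|P_tx|^2dt\le b^2T$. The three claims follow from optional stopping, the exponential supermartingale, and the Itô isometry. For vectors, sum the isometry over orthonormal coordinates. ∎

**Lemma A.1** (Restricted invertibility; Spielman and Srivastava, 2012). *Let $A\neq 0$ be a matrix with $n$ columns and let $\eta\in(0,1)$. Some set of at least $\lfloor\eta^2\|A\|_F^2/\|A\|_2^2\rfloor$ columns has Gram matrix $\succeq(1-\eta)^2n^{-1}\|A\|_F^2\,I$.*

**Lemma A.2.** *If $\mathcal F$ is nonempty and bounded and $d_{8m}(\mathcal F)\ge8\rho\geq0$, then some $g_1,\dots,g_m\in\mathcal F$ have Gram matrix $\succeq\rho^2I$.*

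*Proof.* Assume $\rho>0$. Choose $8m$ vectors in $\mathcal F$ whose parallelepiped has at least half the supremal volume, and let $G$ be their Gram matrix. The width bound makes this supremum positive. Each chosen vector has distance at least $4\rho$ from the span of the others, since otherwise replacing it would more than double the volume. Thus $(G^{-1})_{ii}\le1/(16\rho^2)$, so at least half the eigenvalues of $G^{-1}$ are at most $1/(8\rho^2)$.

It follows that $G\succeq8\rho^2P$ for an orthogonal projection $P$ of rank $4m$. Lemma A.1 with $A=P$ and $\eta=1/2$ gives an $m\times m$ principal submatrix of $P$ that is $\succeq I/8$. ∎

Call $(g_1,\dots,g_{2M},v)$ a *masking system* with parameter $\rho\ge0$ if all its members are orthogonal to $\mathcal L$, the Gram matrix $\Gamma$ of the $g_i$ satisfies $\Gamma\succeq\rho^2I$, and $\|v\|\le\rho/\sqrt{2M}$.

We will repeatedly assign at least $2M$ observations to *types* $i(n)\in\{1,\dots,2M\}$ as evenly as possible. The fraction $p_i$ of observations of type $i$ is then at least $1/(4M)$. We write $\bar g=\sum_ip_ig_i$.

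**Lemma A.3.** *Let $M\le N/2$, and let the symmetric convex set $\mathcal F$ contain a masking system. For every deterministic construction of size $M$ using this inner product, there are $t\ge0$, $\gamma\ge1/32$, $g\in\operatorname{span}(g_i)$, and two $(\mathcal L,\mathcal F)$-datasets, one for each sign, on which its output satisfies*
$$\mathcal L(w)=t\mathcal L\pm(t\gamma Nv+g).$$

*Proof.* Put $m=2M$. Run the construction on the dataset with $f_n=(g_{i(n)}-\bar g)/8$. Let $w$ be its output and $t=1^Tw/N$. Let $e\in\{0,1\}^m$ indicate the types that receive positive weight. We claim there is a $z$ with
$$z\in3\mathcal F,\qquad z-v\in\operatorname{span}(g_i),\qquad \langle g_i,z\rangle=-\tfrac12\|z\|^2e_i\quad\text{for all }i.\tag{A.1}$$

If $\rho=0$, then $\|v\|=0$ and $z=v$ works. Otherwise let $\sum_ia_ig_i$ be the projection of $v$ onto $\operatorname{span}(g_i)$, and set $v'=v-\sum_ia_ig_i$. We have $|a|_1\le\sqrt m\,\|v\|/\rho\le1$, so $v'\in2\mathcal F$.

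Let $q=e^T\Gamma^{-1}e\le m/\rho^2$, so that $q\|v'\|^2\le1$. The polynomial $q\zeta^2-2\zeta+\|v'\|^2$ is nonnegative at $0$ and nonpositive at $\|v'\|^2$. It therefore has a root $\zeta\in[0,\rho^2/m]$. Define
$$z=v'-\zeta\sum_i(\Gamma^{-1}e)_i\,g_i .$$
Then $\langle g_i,z\rangle=-\zeta e_i$ and $\|z\|^2=\|v'\|^2+q\zeta^2=2\zeta$. Also $|\zeta\Gamma^{-1}e|_1\le\zeta m/\rho^2\le1$, so $z\in3\mathcal F$. This proves (A.1).

Now set $g_i'=g_i+e_iz\in4\mathcal F$. These vectors are orthogonal to $\mathcal L$, and (A.1) gives $\langle g_i',g_j'\rangle=\langle g_i,g_j\rangle$. The choices $f_n=\pm(g'_{i(n)}-\sum_ip_ig_i')/8$ therefore define two $(\mathcal L,\mathcal F)$-datasets with the same $\mathcal L$ and $K$ as the original. The construction outputs $w$ on both.

In $\sum_nw_nf_n$, the coefficient of $z$ is $\pm t\gamma N$ with $\gamma=(1-p^Te)/8$, and the remaining terms lie in $\operatorname{span}(g_i)$. At least $M$ types are unused, so $1-p^Te\ge1/4$. ∎

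**Proof of Theorem 3.1.** *Upper bound.* The output $w=0$ has error $|\mathcal L|_*$. Alternatively, solve (2.1) subject to $1^Tw=N$ and $1^TK(w-1)=0$.

To bound the optimal value, let $k=\lfloor M/8\rfloor$ and $d>d_k(\mathcal F)$. Write $f_n=u_n+x_n$, with all $u_n$ in one $k$-dimensional space and $\|x_n\|\le d$. Apply Theorem 4.1 with constraints given by the coordinates of $u_n$ and by $\langle f_n,\mathcal L\rangle$, noting that $k+1\le M/4-1$. Its output is feasible, and $\mathbb E\|\mathcal L(W)-\mathcal L\|^2\le24N^2d^2/M$.

For the minimizer $w$, the vector $(\mathcal L(w)-\mathcal L)/N=\sum_nw_nf_n/N$ therefore has norm at most $5d_k(\mathcal F)/\sqrt M$. It lies in $\mathcal F$ and is orthogonal to $\mathcal L$. Convexity gives $\omega(5x)\le5\omega(x)$, which completes the bound.

*Lower bound.* Let $\mu$ be a linear functional bounded on $\mathcal F$. Then
$$d_{k+1}(\mathcal F)\le3d_k(\mathcal F\cap\ker\mu).\tag{A.2}$$
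This is trivial if $\mu$ vanishes on $\mathcal F$. Otherwise choose $f_0\in\mathcal F$ with $\mu(f_0)\ge\frac12\sup_{\mathcal F}|\mu|$, and note that $f-f_0\,\mu(f)/\mu(f_0)\in3(\mathcal F\cap\ker\mu)$ for every $f\in\mathcal F$.

Put $d=d_{16M+2}(\mathcal F)$, and take any $v_0\in\mathcal F$ orthogonal to $\mathcal L$ with $\|v_0\|\le d/\sqrt M$. By Hahn–Banach there is a linear functional $\lambda$ with $|\lambda|\le|\cdot|_*$ and $\lambda(v_0)=|v_0|_*$. Applying (A.2) twice and then Lemma A.2 gives $g_1,\dots,g_{2M}\in\mathcal F\cap\ker\lambda\cap\mathcal L^\perp$ with $\Gamma\succeq(d/72)^2I$. Together with $v=v_0/102$, they form a masking system.

By the triangle inequality, on one of the two datasets in Lemma A.3 the error is at least
$$\max\big\{|t-1|\,|\mathcal L|_*,\ \lambda(t\gamma Nv+g)\big\}\ \ge\ \tfrac12\min\big\{|\mathcal L|_*,\ N|v_0|_*/3264\big\}.$$
Take the supremum over $v_0$. ∎

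The remaining proofs use three standard facts about Hölder functions. They follow from rescaling, piecewise polynomial interpolation, and Taylor's theorem with equivalence of norms on polynomials, respectively. Let $B\subseteq\Theta$ be a cube of side $r$.

- **(H1)** Partition $B$ into congruent cubic cells of side $h$. There are smooth bumps $\phi_k\ge0$, rescaled copies of one function, with $\|\sum_kx_k\phi_k\|_{C^s}\le\max_k|x_k|$. The bump $\phi_k$ is supported in the interior of cell $k$. It equals $c_0h^s$ on the *core* of that cell, the concentric cube of side $h/4$, where $c_0=c_0(D,s)>0$.
- **(H2)** For $J\ge C$, there are at most $J$ nodes in $B$ and a linear operator $\mathcal I$ with $\sup_B|f-\mathcal If|\le Cr^sJ^{-s/D}\|f\|_{C^s}$. The function $\mathcal If$ depends only on the values of $f$ at the nodes.
- **(H3)** For $h\in(0,1]$, $\|f\|_\infty\le C\big(h^s\|f\|_{C^s}+h^{-D/2}\|f\|_{\pi_0,2}\big)$.

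Given two bumps $\phi,\phi'$, we can choose coefficients with $\max(|x|,|x'|)=1$ such that $x\phi+x'\phi'$ is orthogonal to $\mathcal L$. We call this combination a *paired bump*.

**Lemma A.4.** *Let $B\subseteq\Theta$ be a cube of side $r$. For every inner product, every $\mathcal L$, and every $M$, there is a masking system of smooth functions supported in $B$ with $C^s$ norms at most $1$, and a cube $B'\subseteq B$, such that*
$$|B'|\ge cr^D/M,\qquad g_i=0\ \text{ on }B'\text{ for all }i,\qquad v\ge cr^sM^{-s/D}\ \text{ on }B'.$$
*If the inner product is definite as in Theorem 5.3, then $\rho>0$.*

*Proof.* Let $Q=512M$. Partition $B$ into between $2(Q+1)$ and $CM$ cells, and form paired bumps $\psi_0,\dots,\psi_Q$ on disjoint pairs of cells. Let $v=\sum_kx_k\psi_k$ minimize the Hilbert norm subject to $\max_k|x_k|=1$, and put $\nu=\|v\|$. Relabel so that $|x_0|=1$. After a possible change of sign, $v=c_0h^s$ on the core $B'$ of one of the cells of $\psi_0$. If $\nu=0$, take $g_i=0$ and $\rho=0$.

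Otherwise let $G$ be the Gram matrix of $\psi_1,\dots,\psi_Q$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_Q$. Minimality gives $x^TGx\ge\nu^2x_k^2$ for all $x$ and $k$. Hence $(G^{-1})_{kk}\le\nu^{-2}$. For independent random signs $\xi_k$ and any subspace $V$ of dimension at most $Q/2$, the Eckart–Young theorem and the Cauchy–Schwarz inequality give
$$\mathbb E\operatorname{dist}\Big(\sum_{k\ge1}\xi_k\psi_k,V\Big)^2=\sum_{k\ge1}\operatorname{dist}(\psi_k,V)^2\ \ge\sum_{j>Q/2}\lambda_j\ \ge\ \frac{(Q/2)^2}{\operatorname{tr}G^{-1}}\ \ge\ \frac{\nu^2Q}{4}.$$
The set $\{\sum_{k\ge1}x_k\psi_k:|x_k|\le1\}$ thus has $d_{16M}\ge8\nu\sqrt{2M}$, and its members vanish on $B'$. Lemma A.2 supplies $g_1,\dots,g_{2M}$ with $\rho=\nu\sqrt{2M}$. ∎

All hard datasets below have the total log-likelihood
$$\mathcal L(\theta)=-\kappa|\theta-\theta_*|^2/r^2,\qquad \sigma^{-1/2}\le r\le1/6.\tag{A.3}$$
Here $\theta_*$ is the center of $\Theta$, and $\kappa=\kappa(D,s)\in(0,1]$ is small enough that $\|\mathcal L\|_{C^s}\le r^{-2}/2\le\sigma/2$. The posterior density is comparable to $r^{-D}e^{\mathcal L}$. If $\|f_n\|_{C^s}\le\sigma/(2N)$ and $\sum_nf_n=0$, the dataset $\mathcal L_n=\mathcal L/N+f_n$ belongs to $\mathcal D(\sigma)$. It belongs to $\mathcal G$ if also $\sigma=N$ and $r\sqrt N$ is a constant depending only on $D$ and $s$.

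**Lemma A.5.** *Let $\delta=(1-\epsilon)/3$. There are constants $R,t_0,r_0>0$ with $r_0\le1/6$ and $(R+1)r_0<1/4$ such that the following holds for (A.3) with $r\le r_0$. Suppose $\mathcal L(w)=t\mathcal L$ outside $\Omega=\{\theta:\theta_1\ge\frac12+Rr\}$ for some $t\geq0$. If $t>t_0$, suppose also that $\mathcal L(w)\ge tH$ on a set $B'\subseteq\Theta$ with $t_0H\ge\log\frac1{\delta|B'|}$. Then $\mathrm{TV}(\pi_w,\pi)>\epsilon$.*

*Proof.* Choose $R$ so that $E=\{|\theta-\theta_*|<Rr\}$ has $\pi(E)\ge1-\delta$ for all $r\le1/6$. It suffices to show $\pi_w(E)\le\delta$. Note that $\mathcal L(w)\le0$ on $E$.

Suppose $t\le t_0$, and require $r_0\le\sqrt{t_0}/2$. On the half-ball $\{|\theta-\theta_*|\le r/\sqrt{t_0},\ \theta_1\le\frac12\}$ we have $\mathcal L(w)\ge-1$. Hence $\pi_w(E)\le2e(R\sqrt{t_0})^D$, which is at most $\delta$ for small $t_0$. If instead $t>t_0$, then $\pi_w(E)\le e^{-t_0H}/|B'|\le\delta$. ∎

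**Proof of the lower bounds on $M_{\rm det}$ in Theorems 5.1 and 5.2.** Use (A.3), with $r=r_0$ for $\mathcal D(\sigma)$ and $r=N^{-1/2}$ for $\mathcal G$. In both cases $\sigma r^s\asymp\Lambda$, in the notation of Section 5.2. This choice of $\mathcal L$ fixes the construction's inner product. Let
$$B=\theta_*+(Rr,0,\dots,0)+[0,r]^D\subseteq\Omega,\tag{A.4}$$
on which $\mathcal L\ge-C$.

Let $M\le N/2$. Scale the masking system of Lemma A.4 by $\sigma/(2N)$, and apply Lemma A.3 with $\mathcal F$ the smooth functions of $C^s$ norm at most $\sigma/(2N)$. On the dataset with the plus sign, $\mathcal L(w)=t\mathcal L$ outside $B$, and
$$\mathcal L(w)\ge t\,(c\Lambda M^{-s/D}-C)\quad\text{on }B'.\tag{A.5}$$
Suppose $M\le c'(\Lambda/\log\sigma)^{D/s}$ with $c'\le1$. Since $r\ge\sigma^{-1/2}$, we have $\log\frac1{\delta|B'|}\le C\log\sigma$. For small enough $c'$, Lemma A.5 applies and gives $\mathrm{TV}(\pi_w,\pi)>\epsilon$. ∎

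**Proof of the lower bounds on $M_{\rm opt}$ in Theorems 5.1 and 5.2.** Use (A.3) with $r=1/6$ and $r=N^{-1/2}$, respectively, and let $M\le N/2$.

For a uniform sign vector $\xi\in\{\pm1\}^{2M}$ and any $u$, the Paley–Zygmund inequality and symmetry give $\Pr(\xi^Tu\ge|u|/2)\ge3/32$. The empirical probabilities of halfspaces in $\mathbb R^{2M}$, based on $Q$ samples, have expected uniform error at most $C\sqrt{M/Q}$ (Vershynin, 2018, Theorem 8.3.23). So for every $Q\ge CM$ there are sign vectors $\xi_1,\dots,\xi_Q$ such that, for every $u$, at least $Q/16$ of them satisfy $\xi_k^Tu\ge|u|/2$.

Partition $\theta_*+[0,r]^D$ into such a number $Q\asymp M$ of cells. Set $g_i=\sum_k\xi_{ki}\phi_k$ and $f_n=\frac\sigma{4N}(g_{i(n)}-\bar g)$. Given $w\in\mathcal W_M$, let $Nq_i$ be its total weight on type $i$, and let $t=\sum_iq_i$. Then
$$\Delta:=\mathcal L(w)-\mathcal L=(t-1)\mathcal L+\frac\sigma4\sum_k\xi_k^T(q-tp)\,\phi_k .$$
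At least $M$ types are unused, so $|q-tp|\ge t/(4\sqrt M)$. The last term is therefore at least $tH$, where $H=c\Lambda M^{-1/2-s/D}$, on a union $U$ of cores with $|U|\ge cr^D$. If $M\le c\Lambda^{2D/(D+2s)}$ for small $c$, then $H\ge2D+2$.

Within the half-space $\{\theta_1<\frac12\}$, where all bumps vanish, let $U_1=\{|\theta-\theta_*|\le r\}$ and $U_2=\{2r\le|\theta-\theta_*|\le3r\}$. There are two cases.

- If $t\le\frac12$, then $\inf_{U_2}\Delta-\sup_{U_1}\Delta\ge3\kappa/2$.
- If $t>\frac12$, then $|t-1|\le t$, so $\inf_U\Delta-\sup_{U_1}\Delta\ge t(H-2D)\ge1$.

In either case, $d\pi_w/d\pi$ is at least $e^{\kappa/2}$ on one of these sets or at most $e^{-\kappa/2}$ on another. Each has posterior mass at least $c(D,s)$. Hence $\mathrm{TV}(\pi_w,\pi)\ge2\epsilon_0$ for some $\epsilon_0(D,s)>0$. ∎

For the upper bounds we again write $\Delta=\mathcal L(w)-\mathcal L$, and use
$$\mathrm{KL}(\pi\|\pi_w)=\log\int e^\Delta d\pi-\int\Delta\,d\pi,\qquad \mathrm{TV}(\pi_w,\pi)\le\int|e^\Delta-1|\,d\pi.\tag{A.6}$$
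The second relation holds because, with $z=\int e^\Delta d\pi$, we have $\int|e^\Delta/z-e^\Delta|\,d\pi=|1-z|\le\int|e^\Delta-1|\,d\pi$.

**Proof of the upper bounds in Theorem 5.1.** Size $N$ always suffices, so only the second term of each minimum needs proof.

*Randomized.* Take the nodes of (H2) for $B=\Theta$ and $J=\lfloor M/4\rfloor-1$. Use $\|\cdot\|_{\hat\pi,2}$ with $\hat\pi$ uniform on these nodes, and run Algorithm 1 with $A=K$. Then $\Delta$ vanishes at the nodes, so
$$\Delta(\theta)=\sum_n(W_n-1)(\mathcal L_n-\mathcal I\mathcal L_n)(\theta).$$
Theorem 4.1 applies at every $\theta$ with $b=C\sigma M^{-s/D}$. By (A.6) and Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(\pi\|\pi_W)=\mathbb E\log\int e^{\Delta-b^2T/2}d\pi+\frac{b^2}2\mathbb ET\le\frac{12b^2}M .$$
Pinsker's inequality shows that $M=\lceil C\sigma^{2D/(D+2s)}\rceil$ suffices.

*Deterministic.* The same $W$ satisfies $\mathbb E\Delta(\theta)^2\le24b^2/M$ at every $\theta$. Hence the minimizer in the statement of the theorem has both $\|\Delta\|_{\pi,2}$ and $\|\Delta\|_{\pi_0,2}$ at most $7b/\sqrt M$. It also has $\|\Delta\|_{C^s}\le2\sigma$. Applying (H3) with $h=M^{-1/D}$ gives $\|\Delta\|_\infty\le Cb$.

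Take $M=\lceil C_1(\sigma/\log\sigma)^{D/s}\rceil$. For $C_1$ and $\sigma$ large, $Cb\le\frac14\log M$. Then (A.6) gives
$$\mathrm{TV}(\pi_w,\pi)\le e^{\|\Delta\|_\infty}\|\Delta\|_{\pi,2}\le CM^{-1/4}\log M\le\epsilon.\qquad∎$$

**Proof of the upper bounds in Theorem 5.2.** Choose $\theta_0$ as a function of $\mathcal L$, and write $u=\sqrt N|\theta-\theta_0|$. By (A.6), the definition of $\mathcal G$, and dominated convergence, there is a constant $\eta>0$ such that
$$|\Delta|\le\eta(1+u^2)\ \text{ on }\Theta\quad\Longrightarrow\quad\mathrm{TV}(\pi_w,\pi)\le\epsilon/2.\tag{A.7}$$

For $0\le j\le\lceil\log_2\sqrt N\rceil$, choose a cube in $\Theta$ of side $\min(1,2^{j+1}N^{-1/2})$ that contains $\{\theta\in\Theta:|\theta-\theta_0|_\infty\le2^jN^{-1/2}\}$. For $M\ge C\log N$, divide a budget of $M/4-1$ nodes equally among these cubes and place them as in (H2). Use $\|\cdot\|_{\hat\pi,2}$ with $\hat\pi$ uniform on the nodes.

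At each $\theta$, interpolate on the smallest cube containing $\theta$. Its side is at most $4(1+u)N^{-1/2}$. Since $s\le2$,
$$N|(\mathcal L_n-\mathcal I\mathcal L_n)(\theta)|\le b_0(1+u^2),\qquad b_0=C\Lambda\Big(\frac{\log N}M\Big)^{s/D}.$$

*Deterministic.* Output any $w\in\mathcal W_M$ with $1^Tw=N$ and $K(w-1)=0$; one exists by Theorem 4.1. Then $|\Delta|\le2b_0(1+u^2)$, so (A.7) applies once $M\ge C\Lambda^{D/s}\log N$.

*Randomized.* Run Algorithm 1 with $A=K$. With probability at least $1-\epsilon/4$ we have $T\le T_0:=96/(\epsilon M)$. Applying the exponential bound of Theorem 4.1 to multiples of the interpolation residuals gives, for each $\theta$,
$$\Pr\big(|\Delta(\theta)|>xb_0(1+u^2),\ T\le T_0\big)\le2e^{-x^2/(2T_0)}.$$
The function $\Delta/(1+u^2)$ is $\min(s,1)$-Hölder with constant at most $N^C$. Its supremum norm is therefore within $1/N$ of its maximum modulus on a fixed net of $N^C$ points. By a union bound, with probability at least $1-\epsilon/2$,
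$$\sup_\Theta\frac{|\Delta|}{1+u^2}\le C\Lambda\Big(\frac{\log N}M\Big)^{1/2+s/D}+\frac1N .$$
For $M\ge C\Lambda^{2D/(D+2s)}\log N$, (A.7) now gives expected total variation at most $\epsilon$. ∎

**Proof of Theorem 5.3.** Take $\mathcal L$, $r$, and the cube (A.4) as in the lower bound on $M_{\rm det}$. Lemma A.4 gives a masking system with $\rho>0$. We may assume $2M\le N-1$, and assign types to the first $N-1$ observations. With $\eta=1/(12(1+\beta/t_0))$, set
$$f_N=\frac{\sigma}{6N}\,\eta v,\qquad f_n=\frac\sigma{6N}\Big(g_{i(n)}-\bar g-\frac{\eta v}{N-1}\Big)\quad(n<N).$$
These functions sum to zero and have $C^s$ norm at most $\sigma/(2N)$.

Given $w\in\mathcal W_M$, let $Nq_i$ be its total weight on type $i$. Put $t'=\sum_iq_i$, $t=t'+w_N/N$, and $\alpha=w_N/N-t'/(N-1)$. Then $|\alpha|\le t$, $\alpha\ge t-2t'$, and
$$\mathcal L(w)-\mathcal L=(t-1)\mathcal L+\frac\sigma6(\alpha\eta v+g),\qquad g=\sum_i(q_i-t'p_i)g_i .$$
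At least $M$ types are unused, so $\|g\|\ge\rho t'/(4\sqrt M)$.

Putting weight $N$ on the last observation alone gives Hilbert error $\sigma\eta\|v\|/6$. Suppose $w$ has at most $\beta$ times this error. Orthogonality to $\mathcal L$ then gives $\|\alpha\eta v+g\|\le\beta\eta\|v\|$, so
$$\frac{\rho t'}{4\sqrt M}\le\|g\|\le(\beta+t)\,\eta\,\frac{\rho}{\sqrt{2M}} .$$
Hence $t'\le3(\beta+t)\eta$. If $t>t_0$, this implies $t'\le t/4$ and $\alpha\ge t/2$. Since $g$ vanishes on $B'$, (A.5) then holds with $c$ depending on $\beta$. For every $t$ we have $\mathcal L(w)=t\mathcal L$ outside $B$, so Lemma A.5 applies as before. ∎

**Proof of Theorem 5.4.** Partition $[3/4,1]^D$ into $2^D$ cells, whose bumps equal $c_1=c_08^{-s}$ on their cores. Use (A.3) with $\sigma=N$ and $r^2=\max(1,128D/c_1)/N$, so that $\mathcal L\ge-c_1N/128$ on $\Theta$.

Let $v$ be a paired bump on two of these cells, with its sign chosen so that $v=c_1$ on one core $B'$. Its support has exponentially small posterior mass, so $\|v\|\le Ce^{-cN}$ in either norm.

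Partition the cube (A.4) into between $4M$ and $CM$ cells, and let $g_1,\dots,g_{2M}$ be paired bumps on disjoint pairs of cells. They are orthogonal in either norm and vanish on $B'$. The cells have side at least $N^{-C}$ and the posterior density on them is at least $c$, so $\|g_i\|\ge N^{-C}$. For large $N$, the functions $(g_1,\dots,g_{2M},v)$ therefore form a masking system supported in $\Omega$.

Scale this system by $1/2$ and apply Lemma A.3. On the dataset with the plus sign, $\mathcal L(w)=t\mathcal L$ outside $\Omega$, and
$$\mathcal L(w)\ge t(\mathcal L+c_1N/64)\ge tc_1N/128\quad\text{on }B'.$$
Since $|B'|$ is a constant, Lemma A.5 completes the proof. ∎
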